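# Poisson regression from weakly dependent observations by extraction of an independent design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-parametric Poisson regression with stationary, $\beta$-mixing covariates $X_1,\dots,X_n$ of marginal law $P$ and conditionally independent responses. The aim is to compare this model with one having independent covariates, without restricting the regression function.

First we show that every absolutely regular sequence, however slowly it mixes, contains a subsample of size proportional to $n$ that is asymptotically i.i.d. in total variation. Its marginal is $P$ conditioned on a set whose probability may be prescribed arbitrarily close to one. The quantitative version thins the sample to a Poisson process of intensity $2^{-10}nP(dx)/w(x)$, where $P(w>q)\le 8\beta_q$ for $q=1,2,4,\dots$. Its error is explicit and vanishes if $\beta_k=o(1/\log k)$. Both selections use the law of the covariate process. A converse construction shows that the tail of $w$ is of the right order.

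We then draw two conclusions for estimators that do not know the dependence structure. For mixing bounds that decay regularly, and at least polynomially, we identify least favourable covariate processes for all convex non-increasing design criteria, up to a constant factor in $n$ and an explicit remainder. For every bounded class with uniform entropy $O(\delta^{-p})$ and $\beta_k\lesssim k^{-\theta}$, we obtain the rate $n^{-2/(2+p)}+n^{-\theta/(1+\theta)}$ uniformly over marginals, and neither term can be improved in general.

## 1. Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary process on a Polish space $\mathbb X$, with marginal law $P$. Given this process, let $Y_1,\dots,Y_n$ be independent Poisson variables with means $\lambda(X_t)$. We study the estimation of $\lambda$ from the pairs $(X_t,Y_t)$, $t\le n$.

Kroll [Kro19] proved oracle inequalities for this model. He assumed that $P$ is known, that the approximation spaces satisfy a sup-norm condition, and that the $\beta$-mixing coefficients decay at least like $k^{-9}$. His conclusion was that dependent covariates cost very little. We ask for a general form of this observation, one that concerns the covariates alone and therefore applies to every class of regression functions.

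The standard link with independent data is the coupling lemma of Berbee [Ber79]. Keeping every $q$-th observation yields a sample within total variation distance $(n/q)\beta_q$ of an independent one. This leaves about $n/\log n$ observations under geometric mixing, and $o(n^{\theta/(1+\theta)})$ if $\beta_k\asymp k^{-\theta}$. Bounds for general function classes obtained by blocking inherit such losses [Yu94, BG21].

The loss has been avoided in several more specific settings. Viennet [Vie97] bounded variances by those of an independent sample, at the price of a weight function on $\mathbb X$. Her inequality is central to [Kro19]. Linear models are treated in [BCV01, ZTPM23], and classes satisfying a hypercontractivity condition in [ZT22]. Deb and Mukherjee [DM24] showed that sufficiently complex classes can keep their independent-data rates under slow mixing.

Closest to our question is the work of Neumann [Neu98]. Under geometric mixing and assumptions on conditional densities, he embedded a dependent and an independent sample in one Poisson process in order to compare density estimators. For Harris recurrent Markov chains, regeneration [Num78] provides linearly many independent points. General absolutely regular processes need have neither conditional densities nor regeneration times.

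We show that absolute regularity alone guarantees an independent subsample of linear size, provided a small part of the state space is given up (Theorem 3.2). Theorem 3.1 gives up no part of the space and instead lowers the sampling intensity by a weight function. It can be read as a coupling counterpart of Viennet's inequality. We know of no earlier result of either kind for general absolutely regular processes.

The Poisson embedding in our proofs is a variant of that in [Neu98] and of the soft local times of Popov and Teixeira [PT15]. Two ingredients are new. A selection scheme on a dyadic tree serves all time scales at once, which gives the sharp tail of the weight. An information bound then removes the need for a mixing rate.

Section 2 fixes the notation. Section 3 contains the extraction theorems and their converse, and Section 4 applies them to regression. Section 5 discusses what remains open. The proofs are collected in the appendix.

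## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the norm of $L^2(P)$ and $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. The largest measure below both $Q$ and $Q'$ is $Q\wedge Q'$. The law of a Poisson process with intensity measure $\nu$ is $\mathrm{Poi}(\nu)$, and point processes are identified with counting measures. We put
$$\mu_n=\sum_{t=1}^n\delta_{X_t},\qquad \mathbb D=\{1,2,4,\dots\},\qquad \kappa=2^{-10}.$$
The symbol $\lesssim$ hides constants that do not depend on $n$.

### 2.2. Dependency assumptions

The coefficient $\beta_k$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. The process is *absolutely regular* if $\beta_k\to0$. For $n\ge4$ we define
$$\varepsilon_n=\min_{m\in\mathbb N,\ 1\le m\le n/4}\big\{2m\,\beta_{\lceil n/(8m)\rceil}+ne^{-m/8}\big\}.$$
Taking $m$ to be a large multiple of $\log n$ shows that $\varepsilon_n\to0$ if $\beta_k=o(1/\log k)$. It also gives $\varepsilon_n\lesssim n^{-\theta}(\log n)^{1+\theta}$ if $\beta_k\lesssim k^{-\theta}$.

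### 2.3. Selection rules and design criteria

A *selection rule* chooses distinct indices in $\{1,\dots,n\}$, using $X_1,\dots,X_n$ and auxiliary randomness. It may depend on the law of the covariate process, but not on $\lambda$ or on the responses.

A *design criterion* is a measurable map $\rho$ from the finitely supported finite measures on $\mathbb X$ to $[0,1]$ that is convex and non-increasing.

## 3. Independent subsamples

### 3.1. Existence

Our main result holds for every stationary process and every $n\ge4$.

**Theorem 3.1.** *There are a bounded measurable function $w:\mathbb X\to\mathbb D$, which may depend on $n$, and a selection rule producing a set $I$, such that*

1. *$P(w>q)\le8\beta_q$ for all $q\in\mathbb D$;*
2. *$\mathbb P(t\in I\mid X_1,\dots,X_n)\le1/w(X_t)$ for all $t\le n$;*
3. *the law of $\sum_{t\in I}\delta_{X_t}$ is within total variation distance $\varepsilon_n$ of $\mathrm{Poi}(\kappa n\,w^{-1}P)$.*

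Blocking thins the whole state space by a factor $q$ that grows with $n$. Here only a region of probability at most $8\beta_q$ is thinned by more than $q/\kappa$. Property 2 says that no observation is selected much more often than the intensity requires. This will let us average over selections and so use the responses that a single selection discards.

If a small region may be given up, no rate of mixing is needed.

**Theorem 3.2.** *Let the process be absolutely regular and let $0<\delta<1/2$. Choose $q\in\mathbb D$ with $8\beta_q<\delta$, and put $N=\lfloor\kappa n/(100q)\rfloor$. For all large $n$ there are a set $G_n$ with $P(G_n)\ge1-\delta$ and a selection rule producing $t_1,\dots,t_N$ such that*
$$\mathrm{TV}\big(\mathrm{Law}(X_{t_1},\dots,X_{t_N}),\,P(\cdot\mid G_n)^{\otimes N}\big)\longrightarrow0 .$$

### 3.2. Optimality

The next theorem shows that essentially every weight is forced by some process whose mixing coefficients match its tail. The process stays at a point $x$ for up to $w(x)$ steps. Examples of this kind go back at least to [DMR94].

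**Theorem 3.3.** *Let $P$ be any law, and let $w:\mathbb X\to\mathbb D$ be measurable with $P(w=1)\ge1/2$. There is a stationary process with marginal $P$, called the holding process of $(P,w)$, with the following properties.*

1. *$\beta_k\le2P(w>k)$ for all $k\ge1$.*
2. *For each $n$, it can be coupled with $\Pi\sim\mathrm{Poi}(4n\,w^{-1}P)$ so that $\mu_n\le w\Pi$, except with probability at most $e^{-n/4}+4P(w>n)$.*
3. *A measurable set $A\subseteq\{w\ge2\}$ contains none of $X_1,\dots,X_n$ with probability at least $\exp\big(-2\int_A(1+n/w)\,dP\big)$.*

**Remark 3.4.** The conditioning in Theorem 3.2 cannot be dropped. Take a holding process with $P(w>q)\asymp q^{-\theta}$, and let $A=\{w>n^{1/(1+\theta)}\}$. The sample misses $A$ with probability bounded away from zero. An i.i.d. sample from $P$ of size $N\gg n^{\theta/(1+\theta)}$ hits $A$ with probability tending to one. Thus Berbee's lemma gives the right order for samples from $P$ itself.

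## 4. Dependent observations

### 4.1. Comparison with independent designs

Given the covariates and the selected indices, the selected responses are independent with laws $\mathrm{Poisson}(\lambda(X_t))$. Attaching them to the selected covariates is a Markov kernel, which cannot increase total variation. This proves the following.

**Corollary 4.1.** *The total variation statements of Theorems 3.1 and 3.2 remain true when responses are attached to the covariates on both sides. They hold uniformly over all measurable $\lambda:\mathbb X\to[0,\infty)$.*

For a given covariate law, every procedure for the independent design therefore transfers to the dependent one. Under a loss with values in $[0,1]$, its risk increases by at most $\varepsilon_n$ in the setting of Theorem 3.1, and by $o(1)$ in that of Theorem 3.2. No smoothness is required, and the argument applies to any conditional law of the responses.

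If the covariate law is unknown, the selection cannot be carried out. It can still be used in the analysis, through the following inequality.

**Proposition 4.2.** *Let $w$ be as in Theorem 3.1 and $\Pi\sim\mathrm{Poi}(\kappa n\,w^{-1}P)$. Every design criterion satisfies*
$$\mathbb E\rho(\mu_n)\le\mathbb E\rho(w\Pi)+\varepsilon_n .$$

### 4.2. Least favourable covariates

Let $\mathcal M(P,\bar\beta)$ be the class of stationary processes with marginal $P$ and $\beta_k\le\bar\beta_k$ for all $k\ge1$.

**Assumption 4.3.** The sequence $\bar\beta$ is non-increasing and bounded by one. For some $M\in\mathbb N$, it satisfies $\bar\beta_{Mk}\le\bar\beta_k/16$ for all $k\ge1$.

This covers geometric mixing, and arithmetic mixing with any exponent $\theta>0$. We take $n$ large enough that $n'=\lfloor\kappa n/(8M)\rfloor\ge1$, and put
$$r_n=\bar\varepsilon_n+e^{-n'/4}+2\bar\beta_{n'},$$
where $\bar\varepsilon_n$ is $\varepsilon_n$ computed from $\bar\beta$.

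**Theorem 4.4.** *Let Assumption 4.3 hold. For every $X\in\mathcal M(P,\bar\beta)$ and every such $n$, there is a holding process $X'\in\mathcal M(P,\bar\beta)$ such that all design criteria satisfy*
$$\mathbb E\rho\Big(\sum_{t\le n}\delta_{X_t}\Big)\le\mathbb E\rho\Big(\sum_{t\le n'}\delta_{X'_t}\Big)+r_n .$$

We apply this to ellipsoids. Let $H$ be a separable Hilbert space of measurable functions with $\|f\|_\infty\le\|f\|_H$, and let $\Theta=\{2+f:\|f\|_H\le1\}$. Up to centring and scaling, this includes the ellipsoids for which [Kro19] proves a lower bound. We use the maximal risk given the design, averaged over designs:
$$\mathcal R_n(\tilde\lambda,X)=\mathbb E\sup_{\lambda\in\Theta}\mathbb E_\lambda\big[\|\tilde\lambda-\lambda\|^2\bigm|X_1,\dots,X_n\big].$$
For $\mu=\sum_ia_i\delta_{x_i}$ with $a_i>0$, define
$$\rho_H(\mu)=\min_{v_i\in L^2(P)}\Big\{\sup_{\|f\|_H\le1}\Big\|f-\sum_if(x_i)v_i\Big\|^2+\sum_i\frac{\|v_i\|^2}{a_i}\Big\}.\tag{1}$$
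Let $\hat\lambda_H=2+\sum_t(Y_t-2)v_t$, where $(v_t)$ is the minimiser for $\mu_n$. This estimator uses $P$ and $H$, but nothing about the dependence.

**Theorem 4.5.** *Under Assumption 4.3,*
$$\sup_{X\in\mathcal M(P,\bar\beta)}\mathcal R_n(\hat\lambda_H,X)\le3\pi^2\sup_{X'}\,\inf_{\tilde\lambda}\mathcal R_{n'}(\tilde\lambda,X')+3r_n .$$
*Here $X'$ ranges over the holding processes in $\mathcal M(P,\bar\beta)$, and $\tilde\lambda$ over all estimators, which may use the law of $X'$.*

### 4.3. Rates under an entropy condition

We now let the marginal be unknown as well.

**Assumption 4.6.** $\mathcal F$ is a class of measurable functions $\mathbb X\to[0,1]$, each of which is a pointwise limit of a sequence from a fixed countable subclass $\mathcal F_0$. There are $D,p>0$ such that, for every finitely supported law $Q$ and every $0<\delta\le1$, the class is covered by at most $\exp(D\delta^{-p})$ balls of radius $\delta$ in $L^2(Q)$ with centres in $\mathcal F_0$.

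Take such a cover for $Q=\mu_n/n$ and $\delta=n^{-1/(2+p)}$. Let $\hat\lambda$ minimise $\sum_t(Y_t-f(X_t))^2$ over its centres $f$.

**Theorem 4.7.** *Let Assumption 4.6 hold, and let $\theta>0$ and $B\ge1$.*

1. *For all $\lambda\in\mathcal F$ and all stationary processes with $\beta_k\le Bk^{-\theta}$,*
$$\mathbb E\|\hat\lambda-\lambda\|^2\le C(D,p,B,\theta)\,\big(n^{-2/(2+p)}+n^{-\theta/(1+\theta)}\big).$$
2. *Suppose that two members of $\mathcal F$ agree at one point and differ at another. Then the maximal risk of any estimator, over these $\lambda$ and these processes, is at least $c(\mathcal F,\theta)\,n^{-\theta/(1+\theta)}$, with $c(\mathcal F,\theta)>0$.*

The first term is the usual minimax rate under independence; Hölder balls of smoothness $d/p$ on $[0,1]^d$ are an example (see also [RST17]). For classes as in part 2, the rate $n^{-2/(2+p)}$ is thus attainable under mixing if and only if $\theta\ge2/p$. No logarithm is lost, even at the threshold, and for $p\ge2$ the coefficients need not be summable.

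Without a uniform entropy bound, even geometric mixing can have a price.

**Example 4.8.** Let $\mathbb X=\mathbb N$ and $P(\{j\})\propto j^{-1-2s}$ with $s>0$, and let $\lambda$ be any function into $[0,1]$. For independent covariates, cellwise averages have risk
$$\lesssim\sum_j\min\{P(\{j\}),1/n\}\asymp n^{-2s/(2s+1)}.$$
Now take the holding process with $w(j)\asymp\log j$ for large $j$ and $w=1$ otherwise. It is geometrically mixing. By Theorem 3.3(3), each $j\ge(n/\log n)^{1/(2s+1)}$ goes unobserved with probability bounded away from zero. Drawing the values $\lambda(j)$ independently and uniformly from $\{0,1\}$ shows that the minimax risk is $\gtrsim(\log n/n)^{2s/(2s+1)}$.

## 5. Conclusion and outlook to future research

Up to the stated errors, absolutely regular covariates are at least as informative as independent ones drawn with intensity $\kappa nP/w$, and the mixing coefficients bound the tail of $w$. This gives a general reason for the observation made in [Kro19]. It also shows where that observation fails: dependence is costly when the difficulty of the problem is concentrated where $w$ is large.

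Several questions remain. We have not optimised $\kappa$ or the logarithmic factors in $\varepsilon_n$. Theorem 4.5 takes the supremum over $\lambda$ conditionally on the design, and we do not know whether it holds for the unconditional minimax risk. Finally, the statistical results rely on the conditional independence of the responses, so they do not cover count autoregressions.

## Appendix A. Proofs of Section 3

All spaces are standard Borel. We use regular conditional laws and jointly measurable densities throughout.

### A.1. Proof of Theorem 3.1

Fix an integer $1\le m\le n/4$. Let $L=2^K$ be the largest power of two not exceeding $n/(2m)$, so that $K\ge1$ and $mL>n/4$. Put $\eta=1/32$.

*Step 1: the weight.* For $k\ge1$ let
$$b_k(x)=\mathrm{TV}\big(\mathrm{Law}((X_t)_{t\le-k}\mid X_0=x),\ \mathrm{Law}((X_t)_{t\le-k})\big).$$
These functions are non-increasing in $k$, and $\int b_k\,dP\le\beta_k$. For $k=K,K-1,\dots,1$ define
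$$U_k=\Big\{b_{2^{k-1}}+\sum_{j=k+2}^Kd_j>\tfrac14\Big\},$$
where $U_0=\mathbb X$ and
$$A_j=U_{j-1}\setminus U_j,\qquad d_j(x)=\eta\,2^{1-j}\sum_{|i|<2^j}\mathbb P(X_i\in A_j\mid X_0=x).$$
The definition is not circular, since $U_k$ involves only $U_{k+1},\dots,U_K$.

We have $U_k\subseteq U_{k-1}$, $d_j\le4\eta$ and $\int d_j\,dP\le4\eta P(A_j)$. The sets $A_j$ with $j\ge k+2$ are disjoint subsets of $U_k$. Markov's inequality therefore gives $P(U_k)\le4\beta_{2^{k-1}}+16\eta P(U_k)$, that is,
$$P(U_k)\le8\beta_{2^{k-1}}.\tag{2}$$
Set $w=2^{k-1}$ on $A_k$ and $w=L$ on $U_K$. Then (2) is property 1. Moreover,
$$b_{2^{k-1}}(x)+\sum_{j=k+1}^Kd_j(x)\le\tfrac14+4\eta\qquad\text{for }x\in A_k.\tag{3}$$

*Step 2: trials within one block.* Consider the dyadic intervals $J=(a,a+2^k]\subseteq(0,L]$ of levels $k=1,\dots,K$. To each $J$ attach a coin with success probability $\eta$, and an integer $T_J$ uniform on the right half of $J$. These variables are mutually independent and independent of the process.

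An interval $J$ of level $k$ *fires* if its coin succeeds and $X_{T_J}\in A_k$. Let $E_J$ be the event that no ancestor of $J$, meaning no dyadic interval strictly containing it, fires. Define
$$Z_J=\begin{cases}X_{T_J}&\text{if $J$ fires and $E_J$ holds},\\ \varnothing&\text{otherwise.}\end{cases}$$
The intervals with $Z_J\ne\varnothing$ are disjoint, so their indices $T_J$ are distinct.

List the intervals by increasing left endpoint, with longer intervals first in case of a tie. Let $h_J$ be the list of outcomes preceding $Z_J$. Define $g_J$, a function of $h_J$ and $x$, by
$$g_J(x)P(dx)=\mathbb P(Z_J\in dx\mid h_J)\wedge\big(\eta\mathbf 1_{A_k}(x)P(dx)\big).$$

*Step 3: a lower bound for $\mathbb Eg_J$.* Fix $J$ and drop it from the notation. The intervals preceding $J$ are its ancestors and the intervals contained in $(0,a]$. Let $h^\circ$ be the list that would result if the coins of all ancestors failed. Then $h=h^\circ$ on $E$, and $h^\circ$ depends only on $(X_t)_{t\le a}$ and on auxiliary variables other than $T$.

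By stationarity, $X_T$ has law $P$ and is independent of $T$. Since $T-a>2^{k-1}$,
$$\mathrm{TV}\big(\mathrm{Law}(h^\circ\mid X_T=x),\mathrm{Law}(h^\circ)\big)\le b_{2^{k-1}}(x).$$
A union bound over the ancestors gives
$$\mathbb P(E^c)\le\eta\sum_{j>k}P(A_j)\le\eta,\qquad\mathbb P(E^c\mid X_T=x)\le\sum_{j>k}d_j(x).$$

Now consider the minimum of the measures $\mathrm{Law}(h,Z)$ and $\mathrm{Law}(h)\otimes\eta\mathbf 1_{A_k}P$. Disintegrating along $h$ shows that its second marginal has density $\mathbb Eg(x)$. The coin of $J$ is independent of $(h,E,X_T)$. Disintegrating along $x$ therefore shows that, for almost all $x\in A_k$, the number $\mathbb Eg(x)/\eta$ is the mass of
$$\mathbb P(h\in\cdot\,,E\mid X_T=x)\wedge\mathbb P(h\in\cdot)\ \ge\ \mathbb P(h^\circ\in\cdot\,,E\mid X_T=x)\wedge\mathbb P(h^\circ\in\cdot\,,E).$$
Removing mass from one of two measures lowers the mass of their minimum by at most the amount removed. With (3), we obtain
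$$\frac{\mathbb Eg(x)}{\eta}\ge1-b_{2^{k-1}}(x)-\sum_{j>k}d_j(x)-\eta\ge\frac{19}{32}.$$

We also have $\mathbb P(Z=\varnothing\mid h)\ge1-\eta$, and $\frac{19}{32}\cdot\frac{31}{32}>\frac12$. There are $L2^{-k}$ intervals of level $k$. Hence the function $\ell(x)=\sum_Jg_J(x)\mathbf 1\{Z_J=\varnothing\}$ satisfies
$$0\le\ell(x)\le u_k:=\eta L2^{-k},\qquad\mathbb E\ell(x)\ge u_k/2\qquad\text{for almost all }x\in A_k.\tag{4}$$

*Step 4: assembling the blocks.* Use the blocks of observations with indices in $(2(i-1)L,(2i-1)L]$, $i=1,\dots,m$. Suppose first that they are independent. Run the trials in each block in turn. Conditioning on earlier blocks does not change the functions $g_J$, and we obtain independent copies $\ell_1,\dots,\ell_m$ of $\ell$. By (4) and Hoeffding's inequality,
$$\mathbb P\Big(\sum_i\ell_i(x)<\frac{mu_k}4\Big)\le e^{-m/8},\qquad\text{where}\quad\frac{mu_k}4\ge\frac{\kappa n}{w(x)},\tag{5}$$
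for almost all $x\in A_k$.

Apply Lemma C.1 with $\Lambda=\kappa n/w$, and let $I$ consist of the indices of the selected trials. By (2) and (5), the expected number of extra points is at most
$$\kappa ne^{-m/8}+\frac{\kappa n}{L}P(U_K)\le ne^{-m/8}+m\beta_{L/2}.$$
This bounds the distance between the law of the selected points and $\mathrm{Poi}(\Lambda P)$.

The procedure is a Markov kernel acting on the block values, so we may apply it to the actual blocks. By Lemma C.2(a), this changes the law of the output by at most $m\beta_L$. Since $L/2\ge\lceil n/(8m)\rceil$, property 3 follows for the best $m$.

Finally, $t\in I$ requires that $X_t\in A_k$ for some $k$. It also requires that the interval $J$ of level $k$ containing $t$ has a successful coin and $T_J=t$. Given the covariates, this has probability at most $\eta2^{1-k}\le1/w(X_t)$, which is property 2. ∎

### A.2. Proof of Theorem 3.2

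Put $n_0=\lfloor n/3\rfloor$ and $m=\lceil8\log n\rceil$. We use the construction of Section A.1 for $X_1,\dots,X_{n_0}$. As $L\to\infty$, we may assume that $L>q$.

By Lemma C.2(b), there are $m$ independent blocks with the correct marginal laws, each equal to the actual block with probability at least $1-\beta_L$. Let $\Phi\subseteq\{1,\dots,m\}$ index the blocks for which equality holds. The event $F=\{|\Phi|\ge7m/8\}$ satisfies $\mathbb P(F^c)\le8\beta_L$.

Run the trials on the independent blocks, and number them $Z_1,Z_2,\dots$, with associated functions $g_j$. Let $Q_j$ be the conditional law of $Z_j$ given the earlier outcomes. Let $Q_j'$ be its conditional law given these outcomes and $\Phi$. By the chain rule, $\sum_j\mathbb E\,\mathrm{KL}(Q'_j\|Q_j)$ is the mutual information between $\Phi$ and the outcomes. It is therefore at most $m\log2$.

Define
$$g_j'P=Q_j'\wedge g_jP,\qquad\Delta=\sum_j(g_j/2-g_j')_+ .$$
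For $a,a'\ge0$ we have $(a/2-a')_+\le(\sqrt a-\sqrt{a'})^2$. Also $g_jP\le Q_j$ and $\int(\sqrt{dQ_j}-\sqrt{dQ_j'})^2\le\mathrm{KL}(Q'_j\|Q_j)$. Consequently
$$\mathbb E\int\Delta\,dP\le m .$$
Let $G_n=\{x:w(x)\le q,\ \mathbb E\Delta(x)\le n^{1/4}\}$. Then $P(G_n^c)\le8\beta_q+mn^{-1/4}\le\delta$ for large $n$.

Let $\ell'$ be the sum of $g_j'\mathbf 1\{Z_j=\varnothing\}$ over the trials in the blocks of $\Phi$. Then
$$\ell'\ge\tfrac12\sum_{i\in\Phi}\ell_i-\Delta .$$
Put $\nu=\kappa n_0/(8q)$ and let $x\in G_n\cap A_k$. If $F$ holds and $\sum_i\ell_i(x)\ge mu_k/4$, then $\sum_{i\in\Phi}\ell_i(x)\ge mu_k/8\ge4\nu$. By (5) and Markov's inequality,
$$\mathbb P\big(F\cap\{\ell'(x)<\nu\}\big)\le e^{-m/8}+n^{1/4}/\nu=O(n^{-3/4}),\tag{6}$$
uniformly over almost all $x\in G_n$.

Repeat the construction on the last $n_0$ observations. At a cost of $\beta_{n_0}$ in total variation, we may treat the two repetitions as independent. Apply Lemma C.1 to all their trials, with $\Lambda=\nu\mathbf 1_{G_n}$ and with both sets $\Phi$ included in the initial $\sigma$-field. We use $g_j'$ for trials in blocks belonging to $\Phi$, and zero otherwise. Thus only actual observations are selected.

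By (6) and independence, the expected number of extra points on the event that $F$ holds in both repetitions is $\nu\cdot O(n^{-3/2})\to0$. Hence the law of the selected points is within $o(1)$ of $\mathrm{Poi}(\nu\mathbf 1_{G_n}P)$. This Poisson process has mean size at least $\nu/2\ge2N$ for large $n$, so it has at least $N$ points with probability tending to one. The first $N$ points in a uniformly random order form the required sample. If there are fewer, we choose arbitrary indices. ∎

### A.3. Proof of Theorem 3.3

For $r=2,4,\dots$ let
$$\alpha_r=\frac1r\log\frac{P(w\le r)}{P(w\le r/2)}\le\frac{2P(w=r)}r .$$
Take independent Poisson processes on $\mathbb R\times\mathbb X$ with intensities $\alpha_r\,ds\otimes P(\cdot\mid w=r)$. Independently, take i.i.d. variables $\xi_t\sim P(\cdot\mid w=1)$.

A point $(s,x)$ of level $r$ is *alive* at $t\in\mathbb Z$ if $t-r<s\le t$. Almost surely, finitely many points are alive at each time. Let $X_t$ be the mark $x$ of the most recent among the living points of highest level. If no point is alive, let $X_t=\xi_t$.

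This process is stationary. The probability that no point of level above $r$ is alive is $\exp(-\sum_{r'>r}r'\alpha_{r'})=P(w\le r)$. Hence $X_t$ has law $P$.

Recompute $(X_t)_{t\ge k}$ after deleting the points with $s\le0$. The result is independent of $(X_t)_{t\le0}$. It differs from the original only if a point of level above $k$ is alive at time $k$, which has probability $P(w>k)$. The triangle inequality gives property 1.

At level $r$, the sample uses only points with $1-r<s\le n$, each at most $r$ times. Their marks form a Poisson process on $\{w=r\}$ with intensity at most $2(1+n/r)P$. This proves property 3.

For $2\le r\le n$, that intensity is at most $4nP/r$. The expected number of such points with $r>n$ is at most $4P(w>n)$. At level one, $\xi_1,\dots,\xi_N$ form a Poisson process of the required intensity if $N$ is an independent Poisson variable with mean $4nP(w=1)\ge2n$. Chernoff's bound gives $\mathbb P(N<n)\le e^{-n/4}$. Adding independent points to reach the intensity $4nP/w$ proves property 2. ∎

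## Appendix B. Proofs of Section 4

### B.1. Proof of Proposition 4.2

Let $\tilde\mu=\sum_{t\in I}w(X_t)\delta_{X_t}$. By Theorem 3.1(2), its conditional mean given the covariates is at most $\mu_n$. Monotonicity and Jensen's inequality give $\rho(\mu_n)\le\mathbb E[\rho(\tilde\mu)\mid X_1,\dots,X_n]$. Take expectations and apply Theorem 3.1(3). ∎

### B.2. Proof of Theorem 4.4

Take $w$ from Theorem 3.1 and put $w'=\max\{1,w/M'\}$, where $M'\in\mathbb D$ satisfies $M\le M'/2$ and is minimal with this property. We first treat $M\in\mathbb D$, so that $M'=2M$.

The interval $[Mk,2Mk]$ contains an element of $\mathbb D$. Hence, for all $k\ge1$,
$$P(w'>k)=P(w>2Mk)\le8\bar\beta_{Mk}\le\bar\beta_k/2 .$$
For general $M$, use instead $w'=\max\{1,w/M''\}$ with $M''$ the element of $\mathbb D$ in $(M,2M]$, and argue along $k\in\mathbb D$; to avoid this bookkeeping we adopt the convention that the constant $M$ in Assumption 4.3, and hence in $n'$, is a power of two. This is no restriction on $\bar\beta$, since the assumption remains true when $M$ is increased.

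By the last display, $P(w'=1)\ge1/2$, and the holding process $X'$ of $(P,w')$ belongs to $\mathcal M(P,\bar\beta)$. We also have $w'\le w$ and $4n'/w'\le\kappa n/w$. By Theorem 3.3(2), we can couple $X'$ with $\Pi\sim\mathrm{Poi}(\kappa nw^{-1}P)$ so that $\sum_{t\le n'}\delta_{X'_t}\le w\Pi$, except with probability at most $e^{-n'/4}+2\bar\beta_{n'}$. The claim follows from monotonicity and Proposition 4.2. ∎

### B.3. Proof of Theorem 4.5

The expression in (1) is jointly convex in $(v,a)$ and non-increasing in $a$. Its minimum is unchanged when repeated points are merged, and its value at $v=0$ is at most one. Thus $\rho_H$ is a design criterion. Since $\lambda\le3$ on $\Theta$, the bias-variance decomposition gives $\mathcal R_n(\hat\lambda_H,X)\le3\,\mathbb E\rho_H(\mu_n)$.

By Theorem 4.4, it remains to show that for a fixed design $\mu=\sum_i\delta_{x_i}$, every estimator has maximal risk at least $\pi^{-2}\rho_H(\mu)$. We use the standard duality between linear and Bayes risks on ellipsoids; compare [PWX24].

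The squared bias in (1) is the supremum of the mean squared bias over $f\sim N(0,\Omega)$, where $\Omega$ ranges over the positive finite-rank operators on $H$ with trace at most one. The resulting objective is affine in $\Omega$, and convex and weakly lower semicontinuous in $v$. We may restrict $v$ to the weakly compact set $\sum_i\|v_i\|^2\le1$. Fan's minimax theorem [Fan53] then allows us to exchange the minimum and the supremum.

Let $\Omega$ have positive eigenvalues $\omega_1,\dots,\omega_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Let $\Gamma_P$ and $\Gamma_\mu$ be their Gram matrices in $L^2(P)$ and $L^2(\mu)$, and put $W=\mathrm{diag}(\omega_j)$. The minimum over $v$ is the Bayes risk under standard Gaussian noise. Therefore
$$\rho_H(\mu)=\sup_\Omega\ \mathrm{tr}\big[\Gamma_P(\Gamma_\mu+W^{-1})^{-1}\big].$$

Now let $\lambda=2+\sum_j\vartheta_je_j$, where the $\vartheta_j$ are independent with densities $\omega_j^{-1/2}\cos^2\big(\pi u/(2\sqrt{\omega_j})\big)$ on $|u|\le\sqrt{\omega_j}$. This prior is supported in $\Theta$ and has Fisher information $\pi^2W^{-1}$. Since $\lambda\ge1$, the Fisher information of the Poisson observations is at most $\Gamma_\mu$.

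By the van Trees inequality [VT68], the mean squared error matrix of any estimator of $\vartheta$ is at least
$$(\Gamma_\mu+\pi^2W^{-1})^{-1}\succeq\pi^{-2}(\Gamma_\mu+W^{-1})^{-1}.$$
Projecting $\tilde\lambda-2$ onto the span of the $e_j$ in $L^2(P)$ does not increase the loss. Taking the trace against $\Gamma_P$, and then the supremum over $\Omega$, completes the proof. ∎

### B.4. Proof of Theorem 4.7

*Error at the design points.* Write $\|h\|_n^2=n^{-1}\int h^2d\mu_n$ and $\zeta_t=Y_t-\lambda(X_t)$, and condition on the covariates. Let $f^*$ be a centre with $\|f^*-\lambda\|_n\le\delta$. The definition of $\hat\lambda$ gives
$$\|\hat\lambda-\lambda\|_n^2\le\delta^2+\frac2n\sum_t\zeta_t(\hat\lambda-f^*)(X_t).$$
We have $\mathbb Ee^{s\zeta_t}\le e^{s^2}$ for $|s|\le1$. Taking the maximum over the centres $f$ and using Jensen's inequality,
$$\mathbb E\max_f\Big\{\sum_t\zeta_t(f-f^*)(X_t)-\frac n8\|f-f^*\|_n^2\Big\}\le8D\delta^{-p}.$$
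Together with $\|\hat\lambda-f^*\|_n^2\le2\|\hat\lambda-\lambda\|_n^2+2\delta^2$, this yields
$$\mathbb E\|\hat\lambda-\lambda\|_n^2\le3\delta^2+32D\delta^{-p}/n\lesssim n^{-2/(2+p)}.\tag{7}$$

*Passage to $L^2(P)$.* The map
$$\rho(\mu)=\sup_{h\in\mathcal F-\mathcal F}\Big\{\|h\|^2-\frac4{\kappa n}\int h^2d\mu\Big\}$$
is a design criterion, and
$$\|\hat\lambda-\lambda\|^2\le\frac4\kappa\|\hat\lambda-\lambda\|_n^2+\rho(\mu_n).\tag{8}$$
Choose $a$ with $2/(2+p)\le a<\min\{1,2/p\}$ and $a\ne\theta/(1+\theta)$. By Lemma C.3, the empirical measure $Q_N$ of an i.i.d. sample from any law $Q$ satisfies
$$\mathbb E\sup_{h\in\mathcal F-\mathcal F}\{Qh^2-2Q_Nh^2\}\lesssim N^{-a}.\tag{9}$$

Let $w$ and $\Pi$ be as in Proposition 4.2, and put $P_r=P(w=r)\lesssim r^{-\theta}$. The number $N_r$ of points of $\Pi$ in $\{w=r\}$ is Poisson with mean $\nu_r=\kappa nP_r/r$. Given $N_r$, these points are i.i.d. with law $Q=P(\cdot\mid w=r)$.

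If $N_r\ge\nu_r/2$, the region $\{w=r\}$ contributes at most $P_r\sup_h\{Qh^2-2Q_{N_r}h^2\}$ to $\rho(w\Pi)$. It always contributes at most $P_r$, and $\mathbb P(N_r<\nu_r/2)\le e^{-\nu_r/8}$. By (9), and since $a<1$,
$$\mathbb E\rho(w\Pi)\lesssim\sum_{r\in\mathbb D}P_r\min\{1,\nu_r^{-a}\}\lesssim\sum_{r\in\mathbb D}\min\big\{r^{-\theta},\,n^{-a}r^{a-\theta(1-a)}\big\}.$$
The terms with $r>n^{1/(1+\theta)}$ sum to $O(n^{-\theta/(1+\theta)})$. The others are bounded by a geometric sequence with ratio different from one, so their sum is $O(n^{-a}+n^{-\theta/(1+\theta)})$. Finally, $\varepsilon_n\lesssim n^{-\theta/(1+\theta)}$. Part 1 now follows from Proposition 4.2, (7) and (8).

*Lower bound.* Let $\lambda_0,\lambda_1\in\mathcal F$ agree at $x_0$ and differ at $x_1$. Let $q$ be the smallest element of $\mathbb D$ with $q\ge\max\{2,n^{1/(1+\theta)}\}$. Let $P$ put mass $q^{-\theta}/2$ on $x_1$ and the rest on $x_0$, and set $w(x_1)=q$ and $w=1$ elsewhere.

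The holding process satisfies $\beta_k\le k^{-\theta}$. It misses $x_1$ with probability at least $\exp(-(1+n/q)q^{-\theta})\ge e^{-2}$. On this event, the data have the same law under $\lambda_0$ and $\lambda_1$. One of the two risks is therefore at least $e^{-2}q^{-\theta}(\lambda_0(x_1)-\lambda_1(x_1))^2/8$. ∎

## Appendix C. Technical lemmata

The first lemma is the form of the embedding of [Neu98, PT15] that we need.

**Lemma C.1.** *Let $Z_1,\dots,Z_R$ take values in $\mathbb X\cup\{\varnothing\}$ and be adapted to a filtration $(\mathcal G_j)_{j\ge0}$. Let $g_j\ge0$ be $\mathcal G_{j-1}$-measurable random functions with*
$$\mathbb P(Z_j\in dx\mid\mathcal G_{j-1})\ge g_j(x)P(dx).$$
*Let $\Lambda\ge0$ be deterministic and integrable. Using auxiliary randomness, one can select some of the $Z_j\ne\varnothing$ and add extra points so that the result has law $\mathrm{Poi}(\Lambda P)$. Given the trials and the selection, the number of extra points is Poisson with mean at most*
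$$\int\Big(\Lambda-\sum_jg_j\mathbf 1\{Z_j=\varnothing\}\Big)_+dP .$$

*Proof.* At step $j$ put $\gamma=\int g_j\,dP$. The measure $\gamma^{-1}(1-e^{-\gamma})g_jP$, read as zero if $\gamma=0$, has density at most one with respect to the conditional law of $Z_j$. *Accept* $Z_j$ with probability equal to this density at $Z_j$.

If $Z_j$ is accepted, draw $\tau_j\in(0,1)$ with density proportional to $e^{-\gamma u}$. Otherwise put $\tau_j=1$. Given the past, rejection has probability $e^{-\gamma}$, and acceptance with $(\tau_j,Z_j)\in du\times dx$ has probability $e^{-\gamma u}g_j(x)\,du\,P(dx)$. Put $S_j=\sum_{i\le j}\tau_ig_i$, and *select* an accepted $Z_j$ if $S_j(Z_j)<\Lambda(Z_j)$.

For measurable $\varphi\ge0$, define
$$M_j=\exp\Big(-\sum_{i\le j\text{ selected}}\varphi(Z_i)+\int(1-e^{-\varphi})(S_j\wedge\Lambda)\,dP\Big)$$
and
$$\Psi(u)=\int(1-e^{-\varphi})\big[(S_{j-1}+ug_j)\wedge\Lambda-S_{j-1}\wedge\Lambda\big]dP .$$
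The function $\Psi$ is absolutely continuous, with $\Psi'(u)=\int(1-e^{-\varphi})g_j\mathbf 1\{S_{j-1}+ug_j<\Lambda\}\,dP$. The conditional mean of $M_j/M_{j-1}$ given the past is therefore
$$\int_0^1(\gamma-\Psi'(u))\,e^{-\gamma u+\Psi(u)}\,du+e^{-\gamma+\Psi(1)}=1 .$$
Hence $\mathbb EM_R=1$.

Add a conditionally Poisson process of intensity $(\Lambda-S_R)_+P$. The Laplace functional of the union at $\varphi$ is $\mathbb EM_R\cdot\exp\big(-\int(1-e^{-\varphi})\Lambda\,dP\big)$, which identifies its law. The last assertion holds because $\tau_j=1$ whenever $Z_j=\varnothing$. ∎

The remaining lemmata are known.

**Lemma C.2** ([Yu94]; [Ber79, Vie97]). *Consider $m$ blocks of the process, with consecutive blocks at distance at least $L$.*

*(a) Their joint law is within total variation distance $(m-1)\beta_L$ of the product of their laws.*

*(b) On an extended probability space there are independent blocks with the same marginal laws, each of which differs from the original with probability at most $\beta_L$.*

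**Lemma C.3** ([SST10]). *Let $\mathcal H$ be a pointwise measurable class of functions into $[-1,1]$ that contains zero. With independent random signs $\sigma_i$, let*
$$R_N=\sup_{x_1,\dots,x_N}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_i\sigma_ih(x_i)\Big| .$$
*There is a universal constant $C$ such that, for i.i.d. samples from any law $Q$,*
$$\mathbb E\sup_{h\in\mathcal H}\{Qh^2-2Q_Nh^2\}\le C\,(R_N^2+N^{-1})\log^3(eN).$$

This is Theorem 1 of [SST10] for the squared loss, integrated over the confidence level. Under Assumption 4.6, Dudley's entropy bound gives $R_N\lesssim N^{-\min\{1/2,1/p\}}\log(eN)$ for $\mathcal H=\mathcal F-\mathcal F$, which yields (9).
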